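# Minimizing Adaptive Regret with a Vanishing Fraction of the Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive regret evaluates an online learner on every time interval. Wang, Zhao and Zhang [2018] showed that one gradient per iteration yields $O(d\log^2T)$, $O(\log^2T)$ and $O(\sqrt{\tau\log T})$ regret on intervals of length $\tau$, for exp-concave, strongly convex and general convex functions respectively. We show that almost all of these gradients can be skipped, provided that the horizon is known, the losses are fixed in advance, and the regret of each interval is measured in expectation. Given $B\le T$ gradients in total, a single randomized algorithm, which is not told the type of the functions, attains
$$O\Big(\frac TB\,d\log B\Big),\qquad O\Big(\frac TB\log B\Big),\qquad O\bigg(\sqrt{\tau\Big(\log B+\frac TB\log\log B\Big)}\bigg)$$
in the three cases. We prove matching lower bounds for large $B$. The first requires $B\ge d^3$, and the third applies to bounds that hold for all $\tau$ with a common coefficient of $\sqrt\tau$. In particular, $\Theta(T\log\log T/\log T)$ gradients are necessary and sufficient for $O(\sqrt{\tau\log T})$ expected regret on every interval. The upper bounds also have high-probability versions for each fixed interval. In contrast, keeping the $O(\sqrt{\tau\log T})$ bound on all intervals of the same run requires $\Omega(T)$ gradients.

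## 1 Introduction

In online convex optimization, a learner picks an action $\mathbf x_t$ from a convex set $\mathcal D\subseteq\mathbb R^d$ in each round $t\in[T]=\{1,\dots,T\}$, and pays $f_t(\mathbf x_t)$ for a convex function $f_t$ that it has not seen. Its regret on an interval $I\subseteq[T]$ is
$$\mathrm R_I=\sum_{t\in I}f_t(\mathbf x_t)-\min_{\mathbf u\in\mathcal D}\sum_{t\in I}f_t(\mathbf u).$$
Static regret is the case $I=[T]$. When the environment changes, one wants $\mathrm R_I$ to be small on every interval [Hazan and Seshadhri, 2007; Daniely *et al.*, 2015]. For a randomized learner facing losses fixed in advance, we define the strongly adaptive regret as
$$\mathrm{SAR}(\tau)=\max_{I\subseteq[T],\ |I|=\tau}\mathbb E[\mathrm R_I].\tag{1}$$
For a deterministic learner this is the usual definition.

When gradients are expensive, their number dominates the running time. Wang *et al.* [2018] lowered it from $O(\log t)$ per round to one. To our knowledge, all later algorithms with $O(\sqrt{\tau\log T})$ SAR also query every round. The obvious way to go further is to query each round with probability $B/T$, where $B$ is the total budget. This gives $O(\sqrt{\tau(T/B)\log T})$ SAR, so it can save only a constant factor without changing the order of the bound.

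**Contribution.** We determine how many gradients adaptive regret requires. The table summarizes the results for known $T$, large $B$, and constant gradient bound, diameter and curvature.

| Functions | SAR of Wang *et al.* [2018], with $T$ gradients | Optimal SAR with $B$ gradients | Gradients needed for the bound in column 2 |
|---|---|---|---|
| Exp-concave | $O(d\log^2T)$ | $\Theta(\frac TBd\log B)$, if $B\ge d^3$ | $\Theta(T/\log T)$, if $d\le T^{1/4}$ |
| Strongly convex | $O(\log^2T)$ | $\Theta(\frac TB\log B)$ | $\Theta(T/\log T)$ |
| General convex | $O(\sqrt{\tau\log T})$ | $\Theta\big(\sqrt{\tau(\log B+\frac TB\log\log B)}\big)$ | $\Theta(T\log\log T/\log T)$ |

Optimality refers to $\max_\tau\mathrm{SAR}(\tau)$ in the first two rows, and to $\max_\tau\mathrm{SAR}(\tau)/\sqrt\tau$ in the third. One algorithm attains all three upper bounds.

The main result is the third row, where $T/B$ multiplies only an iterated logarithm. The algorithm normally queries at a low rate. When an expert does markedly better than the learner, it raises an *alarm*, and the rate increases for a while. Alarms have two properties.

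- An alarm requires only polylogarithmic growth of the expert's weight. Hence the low rate costs $\log\log T$ in place of $\log T$.
- At each alarm, part of that weight is set aside. Since the total weight is bounded, alarms are rare on every loss sequence.

## 2 Related Work

For static regret, Online Gradient Descent (OGD) gives $O(\sqrt T)$ for convex and $O(\log T)$ for strongly convex functions, and Online Newton Step (ONS) gives $O(d\log T)$ for exp-concave functions [Zinkevich, 2003; Hazan *et al.*, 2007].

Hazan and Seshadhri [2007] combined restarted copies of these algorithms. Their method keeps the two logarithmic bounds on every interval with $t$ experts in round $t$, and loses a factor $\log T$ with $O(\log t)$ experts. For general convex functions, Daniely *et al.* [2015] obtained $O(\sqrt\tau\log T)$ SAR, which Jun *et al.* [2017] reduced to $O(\sqrt{\tau\log T})$. Wang *et al.* [2018] used surrogate losses to let all experts share one gradient. Later work added adaptation to the type of the functions [Zhang *et al.*, 2021], as well as data-dependent bounds and fewer projections [Cutkosky, 2020; Zhao *et al.*, 2022; Xie *et al.*, 2026]. Lu *et al.* [2024] obtained strongly adaptive bounds from a constant number of function values per round. All of these methods take feedback in every round.

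A budget on the total feedback is the subject of label efficient prediction. There, the optimal static regret scales as $T/\sqrt B$ and is attained by uniform sampling [Cesa-Bianchi *et al.*, 2005]. More generally, uniform sampling turns a regret bound $R(\cdot)$ into $(T/B)R(B)$; see Devulapalli *et al.* [2025]. Applied to the method of Hazan and Seshadhri [2007], it already gives our first two upper bounds in expectation when the curvature is known. For those two classes, what we add is the lower bound, and an algorithm that attains it together with the convex bound.

Data-dependent query rates have been used to save labels on benign data [Castro *et al.*, 2023]. The closest precedent for our alarms is data-efficient change detection [Banerjee and Veeravalli, 2013], where observations are skipped while a change looks unlikely. That work has a stochastic model and limits the sampling rate before a single change. Here the budget must hold on arbitrary sequences, and all time scales must be monitored together.

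We borrow several tools. The weight update is the Prod rule [Cesa-Bianchi *et al.*, 2007], used with dyadic intervals as in Daniely *et al.* [2015]. The experts for curved functions use the surrogate losses of van Erven and Koolen [2016] and Wang *et al.* [2019], which Zhang *et al.* [2021] applied to adaptive regret.

## 3 Algorithms

We describe the meta algorithm first, followed by its experts for each type of function. All proofs are in the appendix.

The set $\mathcal D$ is closed and convex, $\Pi_{\mathcal D}$ is the Euclidean projection onto it, and the convex functions $f_1,\dots,f_T$ are fixed before play. The learner knows $T$, an integer budget $B\in[2,T]$, and the constants in the following assumptions.

**Assumption 1.** *For all $t$ and $\mathbf x\in\mathcal D$, $\|\nabla f_t(\mathbf x)\|\le G$.*

**Assumption 2.** *For all $\mathbf x,\mathbf u\in\mathcal D$, $\|\mathbf x-\mathbf u\|\le D$.*

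**Definition 1.** *A function $f$ is $\alpha$-exp-concave if $e^{-\alpha f}$ is concave on $\mathcal D$. It is $\lambda$-strongly convex if $f(\mathbf x)-f(\mathbf u)\le\nabla f(\mathbf x)^\top(\mathbf x-\mathbf u)-\frac\lambda2\|\mathbf x-\mathbf u\|^2$ for all $\mathbf x,\mathbf u\in\mathcal D$.*

**Lemma 1** [Hazan *et al.*, 2007]. *Under Assumptions 1 and 2, an $\alpha$-exp-concave $f_t$ satisfies*
$$f_t(\mathbf x)-f_t(\mathbf u)\le\nabla f_t(\mathbf x)^\top(\mathbf x-\mathbf u)-\frac\gamma2\big(\nabla f_t(\mathbf x)^\top(\mathbf x-\mathbf u)\big)^2,\qquad\gamma=\frac12\min\Big\{\frac1{4GD},\alpha\Big\}.$$
*On any $n$ such functions, ONS has regret $O((1/\alpha+GD)\,d\log(1+n))$, without knowing $n$.*

### 3.1 The Meta Algorithm

We call the method MARGB (**M**inimizing **A**daptive **R**egret on a **G**radient **B**udget). Its base query rate is $p=B/(4T)$. Each expert $i$ has an action $\mathbf y_i\in\mathcal D$, initially arbitrary, a learning rate $\eta_i$, and a weight $S_i>0$ that we call its *stake*.

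In round $t$, the algorithm chooses a query probability $p_t\ge p$ and draws $a_t\sim\mathrm{Bernoulli}(p_t)$. Define
$$\mathbf g_t=\nabla f_t(\mathbf x_t),\qquad b_t=\frac{a_t}{p_t},\qquad r_t(\mathbf y)=b_t\,\frac{\mathbf g_t^\top(\mathbf x_t-\mathbf y)}{GD}.$$
Then $|r_t(\mathbf y)|\le b_t$ on $\mathcal D$, and $\mathbf g_t$ is needed only when $a_t=1$.

**Algorithm 1: the meta algorithm.** Create the level experts (Section 3.4) and one batch of curvature experts (below). For $t=1,\dots,T$:

1. Every level expert whose block starts in round $t$ opens that block.
2. Play $\mathbf x_t=\sum_i\eta_iS_i\mathbf y_i\big/\sum_i\eta_iS_i$.
3. Let $p_t$ be the largest rate requested by a level expert, and draw $a_t$. If $a_t=0$, go to the next round.
4. Query $\mathbf g_t$. For every expert, set $S_i\leftarrow S_i(1+\eta_ir_t(\mathbf y_i))$ and then update $\mathbf y_i$.
5. Every level expert checks for an alarm.
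6. If this was the $B$-th query, stop updating and play a fixed action until round $T$. Otherwise create a new batch of curvature experts.

Step 6 ensures that **at most $B$ gradients are queried in every run**.

Let $\mathcal G=\{2^{-j}:2\le j\le\lceil\log_2B\rceil+2\}$. A batch contains two experts for each $\rho\in\mathcal G$, one from Section 3.2 and one from Section 3.3. Both have learning rate $\eta=\rho p$ and initial stake $1/(10B|\mathcal G|)$.

### 3.2 Exp-Concave Functions

The first curvature expert runs ONS, in the queried rounds, on the surrogate loss
$$L_t^{ec}(\mathbf y)=-\eta r_t(\mathbf y)+\eta^2r_t(\mathbf y)^2.\tag{2}$$
Since $\eta b_t\le1/4$, this function is $\frac12$-exp-concave and its gradient has norm at most $1/D$. ONS is tuned to these two constants, so $\alpha$ need not be known.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and the losses are fixed in advance and $\alpha$-exp-concave. For each interval $I$ and $\delta\in(0,\frac12]$, with probability at least $1-\delta$ MARGB satisfies*
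$$\mathrm R_I=O\Big(\Big(\frac1\alpha+GD\Big)\frac TB\Big(d\log B+\log\frac1\delta\Big)\Big).$$
*Hence $\mathrm{SAR}(\tau)=O\big((\frac1\alpha+GD)\frac TBd\log B\big)$.*

In Theorems 1–3, $O(\cdot)$ hides only absolute constants.

### 3.3 Strongly Convex Functions

To avoid the factor $d$, the second curvature expert uses
$$L_t^{sc}(\mathbf y)=-\eta r_t(\mathbf y)+\eta^2b_t^2\,\frac{\|\mathbf x_t-\mathbf y\|^2}{D^2}.\tag{3}$$
The curvature of (3) varies with $p_t$, so we choose step sizes as in Bartlett *et al.* [2007]:
$$\mathbf y\leftarrow\Pi_{\mathcal D}\Big(\mathbf y-\frac{D^2}{2C_t}\nabla L_t^{sc}(\mathbf y)\Big),\qquad C_t=1+\sum_{s\le t}\eta^2b_s^2,$$
where the sum runs over the rounds after the expert's creation.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and the losses are fixed in advance and $\lambda$-strongly convex. For each interval $I$ and $\delta\in(0,\frac12]$, with probability at least $1-\delta$ MARGB satisfies*
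$$\mathrm R_I=O\Big(\Big(\frac{G^2}\lambda+GD\Big)\frac TB\log\frac B\delta\Big).$$
*Hence $\mathrm{SAR}(\tau)=O\big((\frac{G^2}\lambda+GD)\frac TB\log B\big)$.*

### 3.4 General Convex Functions

Let $H=\lceil\log_2T\rceil$. There is one *level expert* for each $k\in\{3,\dots,H+3\}$. Level $k$ divides $[2^H]$ into $n_k=2^{k-3}$ consecutive *blocks* of length $\tau_k=2^H/n_k$. Its action follows OGD:
$$\mathbf y_k\leftarrow\Pi_{\mathcal D}\Big(\mathbf y_k-\frac DG\sqrt{\frac p{\tau_k}}\;b_t\mathbf g_t\Big).\tag{4}$$

The expert is always in one of two modes. The mode determines its requested query rate $\pi$ and a parameter $\ell$:
$$(\pi,\ell)=\begin{cases}(p,\ 8\ln k)&\text{in quiet mode},\\(\min\{1,kp\},\ k)&\text{in alert mode},\end{cases}\qquad\eta_k=\min\Big\{\frac\pi2,\sqrt{\frac{\pi\ell}{\tau_k}}\Big\}.\tag{5}$$
Besides its stake, it holds a *reserve*, which step 4 does not change. Its *capital* is the sum of the two. Initially the reserve is $k^{-2}$ and nothing is staked.

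**Algorithm 2: stake and mode of level expert $k$.**

- *Opening a block.* Add $k^{-2}/n_k$ to the capital and call the result $V$. Set the stake to $k^{-3}V$ and the reserve to $(1-k^{-3})V$. Enter quiet mode.
- *Checking for an alarm.* If the mode is quiet and $S_k\ge2k^4V$, move half of the stake to the reserve, and enter alert mode for the rest of the block.

Call a round *live* if fewer than $B$ queries precede it. The next two lemmas control the cost of alarms.

**Lemma 2.** *From step 2 of round 1 onward, all stakes are positive, and the stakes and reserves of all experts sum to at most $1$.*

**Lemma 3.** *In every run, level $k$ raises at most $n_k/k^3$ alarms, and the sum of $p_t$ over live rounds is at most $B/2$. With probability at least $1-e^{-B/6}$, all $T$ rounds are live.*

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, and the losses are fixed in advance and convex. Let $I$ have length $\tau$, let $\kappa=\log_2(32T/\tau)$, and let $\delta\in(0,\frac12]$. With probability at least $1-\delta$ MARGB satisfies*
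$$\mathrm R_I=O\bigg(GD\sqrt{\tau\Big(\kappa+\frac TB\log\frac\kappa\delta\Big)}\bigg).$$
*Hence, for $B\ge16$ and all $\tau$,*
$$\mathrm{SAR}(\tau)=O\bigg(GD\sqrt{\tau\Big(\log B+\frac TB\log\log B\Big)}\bigg).$$
*Both bounds remain true if the curvature experts are omitted.*

With $B=\lceil T\log\log T/\log T\rceil$, Theorems 1–3 give SAR of order $d\log^2T/\log\log T$, $\log^2T/\log\log T$ and $\sqrt{\tau\log T}$. So one algorithm with $o(T)$ gradients meets all three bounds of Wang *et al.* [2018], in the sense of (1). If $B=T$, we may instead set $p=1$. The algorithm is then deterministic, every round is live, and the same proofs give the bounds on all intervals at once.

For Theorem 3 alone, $O(\log T)$ OGD experts suffice. The full algorithm keeps up to $O(B\log B)$ curvature experts, so it saves gradients but uses more arithmetic than the algorithms of Wang *et al.* [2018].

## 4 Lower Bounds

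The lower bounds allow a stronger learner. After playing $\mathbf x_t$, it may adaptively *inspect* any of the functions $f_1,\dots,f_t$ that it has not yet inspected, and each inspection reveals the whole function. It has *budget $B$* if it makes at most $B$ inspections in expectation on every sequence.

### 4.1 Exp-Concave and Strongly Convex Functions

**Theorem 4.** *Let $\mathcal D$ be the unit ball of $\mathbb R^d$, and consider the losses $f(\mathbf x)=(x_i-z)^2$ with $i\in[d]$ and $z\in\{\pm1\}$. For every learner with budget $B>0$, there are a sequence of such losses and an interval $I$ with*
$$\mathbb E[\mathrm R_I]\ge\frac{dT}{3B}\ln\Big(1+\frac{3B}{80d^2}\Big).$$

These losses have $G=4$ and $D=2$. They are $\frac18$-exp-concave, and $2$-strongly convex when $d=1$. Thus the SAR bound of Theorem 2 is tight in $T$ and $B$, and that of Theorem 1 is tight in $T$, $B$ and $d$ when $B\ge d^3$.

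Theorem 4 cannot be deduced from a static lower bound. For strongly convex losses, run OGD with step size $1/(\lambda t)$ on $b_t\mathbf g_t$, taking $p_t=\min\{1,B/(2\sqrt{tT})\}$. This has budget $B$ and expected static regret at most $\sum_tG^2/(2\lambda tp_t)=O(\log T+T/B)$.

### 4.2 General Convex Functions

In the next two results, $\mathcal D=[0,1]$ and $f_t(x)=z_tx$ with $z_t\in\{\pm1\}$.

**Theorem 5.** *There are absolute constants $c,B_0>0$ with the following property. Let $B_0\le B\le T$. If a learner with budget $B$ has $\mathrm{SAR}(\tau)\le\sqrt{\Lambda\tau}$ for all $\tau$ and all sign sequences, then*
$$\Lambda\ge c\Big(\ln B+\frac TB\ln\ln B\Big).$$

The iterated logarithm arises because noise can imitate a change on any of about $\log B$ time scales, and checking these false signals uses up the budget.

**Corollary 1.** *For losses fixed in advance, with constant $G$, $D$, $\alpha$ and $\lambda$, the smallest budget that guarantees the following bounds for all $\tau$ in the worst case is:*

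- *$\Theta(T/\log T)$ for $O(d\log^2T)$ SAR on exp-concave functions, if $d\le T^{1/4}$;*
- *$\Theta(T/\log T)$ for $O(\log^2T)$ SAR on strongly convex functions;*
- *$\Theta(T\log\log T/\log T)$ for $O(\sqrt{\tau\log T})$ SAR on convex functions.*

The last result shows that the maximum in (1) must stay outside the expectation.

**Proposition 1.** *Let $T\ge8$, $256\ln T\le\tau\le T$ and $n=\lfloor T/\tau\rfloor$. Suppose a learner with budget $B$ has $\max_{|I|=\tau}\mathrm R_I\le\tau/16$ with probability at least $3/4$ on every sign sequence. Then $B\ge\frac n5\ln\frac n2$.*

Taking $\tau$ to be a large constant times $\log T$, we see that $O(\sqrt{\tau\log T})$ regret on all intervals of the same run needs $B=\Omega(T)$.

## 5 Conclusion

We have determined the trade-off between gradient queries and expected adaptive regret, up to constant factors, for losses fixed in advance and in the parameter ranges stated above. For curved functions, querying a fraction $B/T$ of the rounds multiplies the logarithmic regret by $T/B$. For general convex functions, a fraction of order $\log\log T/\log T$ preserves the $O(\sqrt{\tau\log T})$ bound, and no smaller order does. Our lower bounds concern the worst interval length, and we leave open the best profile of $\mathrm{SAR}(\tau)$ across individual lengths.

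## References

[Banerjee and Veeravalli, 2013] T. Banerjee and V. V. Veeravalli. Data-efficient quickest change detection in minimax settings. *IEEE Transactions on Information Theory*, 59, 2013.

[Bartlett *et al.*, 2007] P. L. Bartlett, E. Hazan, and A. Rakhlin. Adaptive online gradient descent. In *NIPS*, 2007.

[Castro *et al.*, 2023] R. M. Castro, F. Hellström, and T. van Erven. Adaptive selective sampling for online prediction with experts. arXiv:2302.08397, 2023.

[Cesa-Bianchi *et al.*, 2005] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, 51, 2005.

[Cesa-Bianchi *et al.*, 2007] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.

[Cutkosky, 2020] A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. In *ICML*, 2020.

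[Daniely *et al.*, 2015] A. Daniely, A. Gonen, and S. Shalev-Shwartz. Strongly adaptive online learning. In *ICML*, 2015.

[Devulapalli *et al.*, 2025] P. Devulapalli, C. Wu, A. Grama, and W. Szpankowski. Agnostic continuous-time online learning. In *NeurIPS*, 2025.

[Feige *et al.*, 1994] U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 23, 1994.

[Gill and Levit, 1995] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

[Hazan and Seshadhri, 2007] E. Hazan and C. Seshadhri. Adaptive algorithms for online decision problems. *Electronic Colloquium on Computational Complexity*, 2007.

[Hazan *et al.*, 2007] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69, 2007.

[Jun *et al.*, 2017] K.-S. Jun, F. Orabona, S. Wright, and R. Willett. Improved strongly adaptive online learning using coin betting. In *AISTATS*, 2017.

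[Lu *et al.*, 2024] Z. Lu, Q. Zhang, X. Chen, F. Zhang, D. Woodruff, and E. Hazan. Adaptive regret for bandits made possible: two queries suffice. In *ICLR*, 2024.

[van Erven and Koolen, 2016] T. van Erven and W. M. Koolen. MetaGrad: multiple learning rates in online learning. In *NIPS*, 2016.

[Wang *et al.*, 2018] G. Wang, D. Zhao, and L. Zhang. Minimizing adaptive regret with one gradient per iteration. In *IJCAI*, 2018.

[Wang *et al.*, 2019] G. Wang, S. Lu, and L. Zhang. Adaptivity and optimality: a universal algorithm for online convex optimization. In *UAI*, 2019.

[Xie *et al.*, 2026] Y.-F. Xie, S. Wang, P. Zhao, and Z.-H. Zhou. Online learning with gradient-variation interval regret. arXiv:2606.03831, 2026.

[Zhang *et al.*, 2021] L. Zhang, G. Wang, W.-W. Tu, W. Jiang, and Z.-H. Zhou. Dual adaptivity: a universal algorithm for minimizing the adaptive regret of convex functions. In *NeurIPS*, 2021.

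[Zhao *et al.*, 2022] P. Zhao, Y.-F. Xie, L. Zhang, and Z.-H. Zhou. Efficient methods for non-stationary online learning. In *NeurIPS*, 2022.

[Zinkevich, 2003] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## A Proofs of the Upper Bounds

### A.1 Proof of Lemma 2

Every expert has $\eta_i\le p_t/2$. Hence $|\eta_ir_t(\mathbf y_i)|\le1/2$, and the stakes stay positive. Step 4 changes their sum by
$$\frac{b_t}{GD}\,\mathbf g_t^\top\sum_i\eta_iS_i(\mathbf x_t-\mathbf y_i),$$
which is zero by the choice of $\mathbf x_t$. An alarm only moves capital from a stake to a reserve.

It remains to count the capital that is added. Level $k$ receives at most $2k^{-2}$, including its initial reserve, and $2\sum_{k\ge3}k^{-2}<4/5$. There are at most $B$ batches, which together receive at most $1/5$. ∎

### A.2 Proof of Lemma 3

Consider a block of level $k$ opened with capital $V$. The reserve is at least $(1-k^{-3})V$ throughout the block, and at least $k^4V$ after an alarm. Capital carries over to the next block. So if the level raises $A$ alarms in total, Lemma 2 applied to its final capital gives
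$$k^{-2}\,k^{4A}\,(1-k^{-3})^{n_k}\le1.$$
Taking logarithms, $(4A-2)\ln k\le2n_kk^{-3}$. If $A\ge1$, the left side is at least $2A$. Thus $A\le n_kk^{-3}$ in all cases.

Level $k$ is therefore alert in at most $n_k\tau_kk^{-3}\le2Tk^{-3}$ live rounds, and
$$\sum_{t\text{ live}}p_t\le pT+\sum_{k\ge3}kp\cdot2Tk^{-3}\le2pT=B/2.$$

Finally, $\mathbb E[2^{a_t}\mid\text{past}]\le e^{p_t}$, so the product of $2^{a_t}e^{-p_t}$ over live rounds has expectation at most $1$. If $B$ queries are made, this product is at least $2^Be^{-B/2}\ge e^{B/6}$. Markov's inequality completes the proof. ∎

### A.3 Common Steps

**Lemma 4.** *Let $J$ be the set of live rounds in a fixed interval. Let $w_t\in[-1,1]$ be determined before $a_t$ is drawn, and fix $\xi\in(0,p]$. With probability at least $1-\delta$,*
$$\sum_{t\in J}(1-b_t)w_t\le\frac{\ln(1/\delta)}\xi+\frac\xi p\sum_{t\in J}w_t^2.$$

*Proof.* We have $|\xi b_tw_t|\le1$, and $e^{-z}\le1-z+z^2$ for $|z|\le1$. Given the past, $b_t$ has mean $1$ and second moment at most $1/p$. So the conditional mean of $e^{-\xi b_tw_t}$ is at most $\exp(-\xi w_t+\xi^2w_t^2/p)$. Since the past determines whether $t\in J$,
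$$\mathbb E\exp\Big(\sum_{t\in J}\big(\xi(1-b_t)w_t-\xi^2w_t^2/p\big)\Big)\le1.$$
Now apply Markov's inequality. ∎

Fix $I$ and a minimizer $\mathbf u$ of $\sum_{t\in I}f_t$. This point is not random, because the losses are fixed in advance. Put
$$v_t=\mathbf g_t^\top(\mathbf x_t-\mathbf u)/(GD)\in[-1,1].$$

To prove the high-probability bounds in Theorems 1–3, it suffices to bound the regret against $\mathbf u$ on the live rounds of $I$. Indeed, if $e^{-B/6}\le\delta/2$, we apply that bound with $\delta/2$ and add the failure probability from Lemma 3. Otherwise $T<6(T/B)\ln(2/\delta)$, and all three bounds follow from $\mathrm R_I\le GD|I|$.

Integrating the tails gives the corresponding bounds on $\mathbb E[\mathrm R_I]$, with $\delta$ replaced by a constant.

We will also use
$$\ln(1+z)\ge z-z^2\qquad\text{for }|z|\le1/2.\tag{6}$$

### A.4 Proof of Theorems 1 and 2

In the exp-concave case, set $q_t=v_t^2$ and $\beta=\gamma GD/2$. In the strongly convex case, set $q_t=\|\mathbf x_t-\mathbf u\|^2/D^2$ and $\beta=\min\{1,\lambda D/(2G)\}$. In both cases $v_t^2\le q_t\le1$ and $\beta\le1$, and Lemma 1 or Definition 1 gives
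$$f_t(\mathbf x_t)-f_t(\mathbf u)\le GD(v_t-\beta q_t).\tag{7}$$
The ratio $GD/\beta$ is $O(1/\alpha+GD)$ in the first case and $O(G^2/\lambda+GD)$ in the second.

If $\beta<1/B$, then $\mathrm R_I\le GDT\le(GD/\beta)(T/B)$ and we are done. Otherwise choose $\rho\in\mathcal G$ with $\beta/8<\rho\le\beta/4$, and let $\eta=\rho p$.

Let $J$ be the set of live rounds of $I$. If $J$ is nonempty, take the latest batch created before $I$ begins, and in it the expert of the appropriate type with parameter $\rho$. No query occurs between its creation and the start of $I$. Write $\mathbf y_t$ for its actions and $L_t$ for its surrogate losses. By (6), $-L_t(\mathbf y_t)\le\ln(1+\eta r_t(\mathbf y_t))$. Since its stake never exceeds $1$,
$$-\sum_{t\in J}L_t(\mathbf y_t)\le\ln(10B|\mathcal G|).\tag{8}$$

Next we bound $\sum_{t\in J}(L_t(\mathbf y_t)-L_t(\mathbf u))$, a sum with at most $B$ nonzero terms. For the loss (2), it is $O(d\log B)$ by Lemma 1. For the loss (3), let $c_t=\eta b_t\le1/4$. Then $L_t$ is $(2c_t^2/D^2)$-strongly convex, with gradient norm at most $3c_t/(2D)$. Nonexpansiveness of the projection gives
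$$L_t(\mathbf y_t)-L_t(\mathbf u)\le\frac{C_{t-1}\|\mathbf y_t-\mathbf u\|^2-C_t\|\mathbf y_{t+1}-\mathbf u\|^2}{D^2}+\frac{c_t^2}{C_t}.$$
The right side sums to at most $1+\ln(1+B)$.

Combining with (8), we get $-\sum_{t\in J}L_t(\mathbf u)\le\Gamma$, where $\Gamma=O(d\log B)$ in the first case and $\Gamma=O(\log B)$ in the second. Moreover, $\eta b_t\le\rho$ implies
$$-L_t(\mathbf u)=\eta b_tv_t-\eta^2b_t^2q_t\ge\eta b_t(v_t-\rho q_t).$$
Thus, in every run, including those with $J$ empty,
$$\sum_{t\in J}b_t(v_t-\rho q_t)\le\Gamma/\eta.$$

Apply Lemma 4 with $\xi=\eta$ and $w_t=(v_t-\rho q_t)/2$, noting that $w_t^2\le q_t$. With probability at least $1-\delta$,
$$\sum_{t\in J}v_t\le\frac{\Gamma+2\ln(1/\delta)}{\rho p}+3\rho\sum_{t\in J}q_t.$$
Since $3\rho\le\beta$, the last term is cancelled in (7). The regret on $J$ is therefore at most $8GD(\Gamma+2\ln(1/\delta))/(\beta p)$, which proves both theorems. ∎

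### A.5 Proof of Theorem 3

We first treat a single block.

**Lemma 5.** *Let $J$ be the set of live rounds in a fixed block of level $k$. With probability at least $1-\delta$,*
$$\sum_{t\in J}v_t\le27\sqrt{\tau_k\Big(k+\frac{\ln(2k/\delta)}p\Big)}.$$

*Proof.* Let $h=\ln(2/\delta)$. If $\tau_k<h/p$, the trivial bound $\tau_k$ suffices. Otherwise apply Lemma 4 with $\xi=\sqrt{ph/\tau_k}\le p$, once to $w_t=v_t$ and once to $w_t=-1$. With probability at least $1-\delta$,
$$\sum_{t\in J}v_t\le\sum_{t\in J}r_t(\mathbf u)+2\sqrt{\tau_kh/p}\qquad\text{and}\qquad\sum_{t\in J}b_t\le3\tau_k.\tag{9}$$
Assume (9), and write $\mathbf y_t$ for the actions of level $k$.

*Regret of the expert.* On any consecutive rounds, OGD with constant step size $\zeta$ satisfies
$$\sum_tb_t\mathbf g_t^\top(\mathbf y_t-\mathbf u)\le\frac{D^2}{2\zeta}+\frac{\zeta G^2}2\sum_tb_t^2.$$
Using the step size in (4), $b_t^2\le b_t/p$ and (9), we get
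$$\sum_{t\in J}\big(r_t(\mathbf u)-r_t(\mathbf y_t)\big)\le2\sqrt{\tau_k/p}.\tag{10}$$

*Growth of the stake.* Split $J$ into its quiet phase and its alert phase, either of which may be empty. The quiet phase starts with stake $k^{-3}V$. One update multiplies the stake by at most $3/2$, so the phase ends with stake at most $3k^4V$, before any transfer to the reserve. The growth factor is thus at most $3k^7\le k^8$.

The alert phase starts with stake at least $k^4V\ge k^2/n_k\ge e^{-k}$. By Lemma 2, it ends with stake at most $1$. So each phase $P$, with its parameters $(\pi,\ell)$ from (5), satisfies
$$\sum_{t\in P}\ln(1+\eta_kr_t(\mathbf y_t))\le\ell.$$

*Regret against the expert.* In phase $P$ we have $p_t\ge\pi$, and so $r_t(\mathbf y_t)^2\le b_t/\pi$. If $\eta_k=\sqrt{\pi\ell/\tau_k}$, then (6) and (9) give
$$\sum_{t\in P}r_t(\mathbf y_t)\le\frac\ell{\eta_k}+\frac{3\eta_k\tau_k}\pi=4\sqrt{\tau_k\ell/\pi}.$$
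Otherwise $\tau_k\le4\ell/\pi$, and the same sum is at most $\sum_{t\in J}b_t\le3\tau_k\le6\sqrt{\tau_k\ell/\pi}$. Adding the two phases,
$$\sum_{t\in J}r_t(\mathbf y_t)\le6\sqrt{8\tau_k(\ln k)/p}+6\sqrt{\tau_k\max\{k,1/p\}}.\tag{11}$$
The lemma follows from (9)–(11), since $2+2+6\sqrt8+6<27$. ∎

Now partition $I$ into the maximal blocks that it contains. There are at most two from each level. Let $k_0$ be the smallest level with $\tau_{k_0}\le\tau$. Then $n_{k_0}\le4T/\tau$, so $k_0\le\kappa$.

Each block in the partition has level $k_0+j$ for some $j\ge0$, and length at most $2^{-j}\tau$. Apply Lemma 5 to it with failure probability $2^{-j}\delta/4$. These probabilities sum to at most $\delta$. With $\Phi=\kappa+\ln(8\kappa/\delta)/p$, we have
$$k_0+j+\frac1p\ln\frac{8\cdot2^j(k_0+j)}\delta\le(1+j)\Phi.$$
By convexity, with probability at least $1-\delta$ the regret on the live rounds of $I$ is at most
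$$54\,GD\sqrt{\tau\Phi}\,\sum_{j\ge0}2^{-j/2}\sqrt{1+j}=O\big(GD\sqrt{\tau\Phi}\big).$$
This proves the first bound.

For the second bound, note that $\kappa\le\log_2(32B)$ when $\tau\ge T/B$. When $\tau<T/B$, we have $\mathrm R_I\le GD\tau\le GD\sqrt{\tau T/B}$. The curvature experts entered the argument only through Lemma 2, which remains true without them. ∎

## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 4

Call $s\in\{0,\dots,T\}$ *costly* if some distribution of $f_1,\dots,f_s$, over the given family, makes the learner perform at least $2sB/T$ inspections in expectation during rounds $1,\dots,s$. The value $0$ is costly. Let $s$ be the largest costly value, and fix a distribution that witnesses it. The budget implies $s\le T/2$.

Continue the sequence independently as follows. Let $a=1/(2\sqrt d)$. Draw $\theta_1,\dots,\theta_d$ independently from the density
$$\varphi(\theta)=\frac1a\cos^2\frac{\pi\theta}{2a}\qquad\text{on }[-a,a].$$
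Then $\boldsymbol\theta\in\mathcal D$, and $\int(\varphi')^2/\varphi=\pi^2/a^2\le40d$. For each $t>s$, independently given $\boldsymbol\theta$, draw $i_t$ uniformly from $[d]$ and draw $z_t\in\{\pm1\}$ with mean $\theta_{i_t}$.

For every $m\le T-s$, the expected number of inspections in rounds $s+1,\dots,s+m$ is at most $2mB/T$. Otherwise $s+m$ would be costly.

Fix $t=s+m+1\le T$ and a coordinate $i$. We follow the proof of the van Trees inequality [Gill and Levit, 1995]. Let $\Psi$ be the sum of $z_{t'}/(1+\theta_iz_{t'})$ over all $t'>s$ such that $i_{t'}=i$ and $f_{t'}$ is inspected before round $t$. Given the learner's random seed and $f_1,\dots,f_s$, this is the derivative in $\theta_i$ of the log-likelihood of the learner's observations.

Given $\boldsymbol\theta$, each newly inspected loss with index above $s$ is a fresh sample. Its contribution to $\Psi$ has conditional mean $0$ and second moment $1/(d(1-\theta_i^2))\le4/(3d)$. Therefore
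$$\mathbb E[\Psi\mid\boldsymbol\theta]=0,\qquad\mathbb E[\Psi^2]\le\frac4{3d}\cdot\frac{2mB}T\le\frac{3mB}{dT}.$$
Since $\varphi(\pm a)=0$, integration by parts in $\theta_i$ gives
$$\mathbb E\Big[(x_{t,i}-\theta_i)\Big(\Psi+\frac{\varphi'(\theta_i)}{\varphi(\theta_i)}\Big)\Big]=1.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E(x_{t,i}-\theta_i)^2\ge\frac d{40d^2+3mB/T}.$$

Finally, $\mathbb E[f_t(\mathbf x_t)-f_t(\boldsymbol\theta)]=\frac1d\mathbb E\|\mathbf x_t-\boldsymbol\theta\|^2$. The expected regret on $I=\{s+1,\dots,T\}$ is thus at least
$$\int_0^{T/2}\frac d{40d^2+3mB/T}\,\mathrm dm=\frac{dT}{3B}\ln\Big(1+\frac{3B}{80d^2}\Big).$$
Some fixed sequence attains at least this average. ∎

### B.2 Proof of Theorem 5

Bursts of inspections on different time scales may overlap. The following lemma, a discrete relative of Riesz's rising sun lemma, lets us add up their costs.

**Lemma 6.** *Let $a_1,a_2,\dots\ge0$ have finite sum $N$, and let $\nu>0$. Define $Q_0=0$ and $Q_t=\max\{0,Q_{t-1}+a_t-\nu\}$. Then:*

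1. *At most $N/\nu$ indices $t$ have $Q_t>0$.*
2. *At most $2N/\nu$ pairs $(s,\tau)$, with $\tau\in\{1,2,4,\dots\}$, satisfy both $Q_s=0$ and $\sum_{t=s+1}^{s+\tau}a_t\ge2\nu\tau$.*

*Proof.* Call a maximal interval on which $Q_t>0$ a *busy period*. On a busy period of length $m$, the $a_t$ sum to more than $\nu m$. This proves the first claim.

For a pair as in the second claim, $Q_{s+\tau}\ge\nu\tau$. So the busy period containing $s+\tau$ has length at least $\tau$. It starts in $\{s+1,\dots,s+\tau\}$, because $Q_s=0$. Assign the pair to this period. A period of length $m$ receives at most $\tau$ pairs for each power of two $\tau\le m$, and hence at most $2m$ pairs in total. Now use the first claim. ∎

**Setup.** Throughout, $B_0$ is sufficiently large. We may assume $\Lambda\ge1$, by choosing $B_0$ so that $c\ln B_0>1$. We may also assume $\Lambda\le T/\sqrt B$, since otherwise the conclusion is immediate. Put
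$$\mu=(\Lambda/T)^{1/4}\le B^{-1/8}.$$

Let $\mathcal T$ be the set of powers of two in $[256\Lambda,\Lambda/\mu^2]$. Its elements are at most $\mu^2T\le T/2$, and its size satisfies
$$K:=|\mathcal T|\ge\tfrac14\log_2B-9\ge\tfrac13\ln B.$$
We write $\operatorname{avg}$ for the uniform average over the intervals $I=\{s+1,\dots,s+\tau\}$ with $\tau\in\mathcal T$ and $0\le s<\lceil T/2\rceil$. There are at least $KT/2$ of them.

Let $a_t$ be the number of inspections in round $t$, with $a_t=0$ for $t>T$. Define $Q_t$ as in Lemma 6, with $\nu=8B/T$. For each $I$, define the events
$$Z_I=\{Q_s=0\},\qquad W_I=\Big\{\sum_{t\in I}a_t>2\nu\tau\Big\},\qquad A_I=\Big\{\sum_{t\in I}x_t\ge\tau/2\Big\}.$$

**No change.** Under the law $\mathbb P$, let the $z_t$ be independent with mean $\mu$. Comparing with the action $0$ on $[T]$ gives
$$\mu\,\mathbb E\sum_tx_t\le\sqrt{\Lambda T}=\mu^2T.$$
Each round lies in at most $\tau$ intervals of length $\tau$, so Markov's inequality gives the first bound below. The other two follow from Lemma 6 and the budget:
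$$\operatorname{avg}\mathbb P(A_I)\le4\mu,\qquad\operatorname{avg}\mathbb P(Z_I)\ge\frac34,\qquad\operatorname{avg}\mathbb P(Z_I\cap W_I)\le\frac1{2K}.\tag{12}$$

**A change on $I$.** Let $\varepsilon=8\sqrt{\Lambda/\tau}\in[8\mu,\frac12]$. Define $\mathbb P_I$ like $\mathbb P$, except that $z_t$ has mean $-\varepsilon$ for $t\in I$. Comparing with the action $1$ on $I$ gives
$$\mathbb E_I\sum_{t\in I}(1-x_t)\le\sqrt{\Lambda\tau}/\varepsilon=\tau/8.$$
By Markov's inequality, and because $Z_I$ is determined before $I$ begins,
$$\mathbb P_I(A_I)\ge\frac34,\qquad\mathbb P_I(Z_I)=\mathbb P(Z_I).\tag{13}$$

**Comparing the two laws.** Under either law, the signs in $I$ are i.i.d. So we may generate the answers to successive inspections of losses in $I$ by reading an i.i.d. list. The $\chi^2$-divergence of one entry under $\mathbb P_I$ from its law under $\mathbb P$ is
$$\frac{(\varepsilon+\mu)^2}{1-\mu^2}\le2\varepsilon^2=\frac{128\Lambda}\tau.$$
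Suppose an event $F$ is determined by the learner's seed, by $z_1,\dots,z_s$, and by the first $n$ entries of the list. The likelihood ratio of these variables has second moment at most $(1+128\Lambda/\tau)^n$ under $\mathbb P$. The Cauchy–Schwarz inequality then gives
$$\mathbb P_I(F)^2\le e^{128\Lambda n/\tau}\,\mathbb P(F).\tag{14}$$

**The term $\ln B$.** Take $F=A_I$ and $n=\tau$. Averaging (14) and using (12) and (13), we obtain $9/16\le4\mu\,e^{128\Lambda}$. Since $\mu\le B^{-1/8}$, this gives $\Lambda=\Omega(\ln B)$.

**The term $(T/B)\ln\ln B$.** Take $F_I=Z_I\cap(W_I\cup A_I)$ and $n=\lfloor2\nu\tau\rfloor$. To decide whether $F_I$ holds, run the learner until $I$ ends or it requests its $(n+1)$-th inspection during $I$. In the first case, $W_I$ fails and $A_I$ is known. In the second case, $W_I$ holds. At most $n$ entries have been read in either case, so (14) applies.

By (12) and (13),
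$$\operatorname{avg}\mathbb P_I(F_I)\ge\frac34-\frac14=\frac12,\qquad\operatorname{avg}\mathbb P(F_I)\le\frac1{2K}+4\mu\le\frac2{\ln B}.$$
Averaging (14) and applying Jensen's inequality,
$$\frac14\le e^{2048\Lambda B/T}\cdot\frac2{\ln B}.$$
Thus $\Lambda=\Omega((T/B)\ln\ln B)$. The two lower bounds together prove the theorem. ∎

### B.3 Proof of Corollary 1

Sufficiency follows from Theorems 1–3. For necessity, a learner with budget $B\le T$ also has budget $B'=\max\{B,T^{3/4}\}$. We have $\log B'=\Theta(\log T)$, and $B'/d^2\ge T^{1/4}$ when $d\le T^{1/4}$.

Theorem 4 gives $B'=\Omega(T/\log T)$ in the first two cases, and Theorem 5 gives $B'=\Omega(T\log\log T/\log T)$ in the third. For large $T$ these quantities exceed $T^{3/4}$, so $B'=B$. ∎

### B.4 Proof of Proposition 1

We reduce from recovering bits through noisy queries, in the model of Feige *et al.* [1994]. Draw independent uniform bits $u_1,\dots,u_n$, and take $n$ disjoint intervals of length $\tau$. In the $j$-th interval, let the $z_t$ be independent with mean $\frac12-u_j$. Set any remaining signs to $1$.

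In the $j$-th interval, $z_t(x_t-u_j)\in[-1,1]$ has conditional mean $|x_t-u_j|/2$. By the Azuma–Hoeffding inequality,
$$\sum_tz_t(x_t-u_j)\ge\frac12\sum_t|x_t-u_j|-\frac\tau8,$$
except with probability $e^{-\tau/128}\le T^{-2}$. If the regret on this interval is also at most $\tau/16$, then $\sum_t|x_t-u_j|\le3\tau/8$, and rounding the average action recovers $u_j$. So all the bits are recovered with probability at least $3/4-1/T\ge5/8$.

On the other hand, suppose the learner inspects $N_j$ losses of the $j$-th interval. Given its seed and observations, the bits are independent, and the posterior odds of $u_j$ lie in $[3^{-N_j},3^{N_j}]$. When $\sum_jN_j\le4B$, the conditional probability of guessing all the bits is therefore at most
$$\prod_j\Big(1-\tfrac12\,3^{-N_j}\Big)\le\exp\Big(-\frac n2\,3^{-4B/n}\Big),$$
by convexity of $N\mapsto3^{-N}$.

The event $\sum_jN_j>4B$ has probability at most $1/4$. So the last expression is at least $3/8>1/e$. This gives $3^{4B/n}\ge n/2$, and the claim follows because $4\ln3<5$. ∎
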